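# A Short Proof of Consistency for Large Portfolios with TE and Weight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorems of Caner and Fan (2024) on the weights, variance and Sharpe Ratio of the CROWN portfolio under tracking error and weight constraints. Each portfolio is a combination of three vectors, with coefficients given by a fixed function of eight numbers, so one Lipschitz estimate covers every constraint. We also prove the required precision matrix bound directly. The only nonelementary result quoted is a Bernstein inequality for mixing sequences. The rates are sharper than the original ones. We allow intercepts in the factor model, because without them the original hypotheses cannot all hold.

## 1 Introduction

Fund managers commonly face a limit on tracking error (TE), the volatility of their return relative to a benchmark. Many also face a limit on the total weight of a group of assets. Roll (1992) and Bajeux-Besnainou et al. (2011) found the optimal portfolios when the moments of returns are known. Caner and Fan (2024), henceforth CF, estimate these portfolios by combining a factor model with nodewise regression on its residuals. Their Theorems 1–3 state that the resulting CROWN estimator is consistent even with more assets than observations.

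The only proof we know is theirs. It treats each ratio in the portfolio formulas separately and takes more than a hundred numbered displays. It also imports the precision matrix theory of Caner, Medeiros and Vasconcelos (2023), henceforth CMV. We ask: *how much of this is needed?*

Our argument differs from theirs in three ways.

First, we estimate no individual ratio. All the portfolios lie in the span of three vectors of bounded $l_1$ norm. The coefficients are smooth functions on a compact set that does not depend on the number of assets.

Second, we use the fact that portfolio risk is a norm. The triangle inequality then gives the variance and Sharpe Ratio results, with no expansion of quadratic forms and no condition on the size of the benchmark. These two observations make up Appendix A, which replaces Sections A.2, A.4 and A.5 of CF.

Third, we measure matrix errors in the normalized $l_\infty\to l_1$ norm. This norm is dominated by the spectral norm, in which the population precision matrices are bounded. It is also dominated by the row sum norm, in which nodewise regression converges, and it is unchanged by transposition. The estimated precision matrix can therefore be analyzed one factor at a time. This is Appendix B, which replaces everything imported from CMV.

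Several ingredients are known. Writing efficient portfolios through a few funds goes back to Merton (1972), and El Karoui (2010) uses a low-dimensional reduction for large Markowitz problems. Caner and Han (2020) bound functions of high-dimensional estimators through their derivatives. Fan, Zhang and Yu (2012) control risk through $l_1$ norms. Our matrix norm is equivalent, up to normalization, to the cut norm of Frieze and Kannan (1999). The moment and least squares bounds follow Fan, Liao and Mincheva (2011). The lasso step is the standard argument of Bickel, Ritov and Tsybakov (2009) and van de Geer et al. (2014), applied to the nodewise regression of Meinshausen and Bühlmann (2006). Its conclusion for factor residuals is due to CMV.

Section 2 sets out the model. Sections 3–5 state the three theorems, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model

Let $c,C$ denote positive constants. We write $A\lesssim A'$ if $A\le CA'$ for all large $T$, with $C$ nonrandom. For matrices, $\|\cdot\|_{l_1}$, $\|\cdot\|_{l_\infty}$, $\|\cdot\|_{l_2}$ and $\|\cdot\|_\infty$ are the maximum column sum, maximum row sum, spectral and maximum entry norms. The coordinate vectors are $e_j$.

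The returns on $p$ assets follow
$$y_t=b_0+Bf_t+u_t,\qquad t=1,\dots,T,$$
with $K\ge1$ observed factors $f_t$. Both $p$ and $K$ may grow with $T$. We treat two cases together:

- $b_0=0$, and $y_t$ is regressed on $f_t$. This is the setting of CF.
- $\|b_0\|_\infty\le C$, and the regression includes a constant.

Let $\Sigma_f,\Sigma_u$ be the covariance matrices of $f_t,u_t$, and set
$$\mu=Ey_t,\qquad \Sigma_y=B\Sigma_fB'+\Sigma_u,\qquad \Theta=\Sigma_y^{-1},\qquad \Omega=\Sigma_u^{-1}.$$
Each row of $\Omega$ has at most $\bar s$ nonzero entries. Put $\tau_j^2=1/\Omega_{jj}$ and $g_j=\tau_j^2\Omega e_j$. Then $\eta_{j,t}=g_j'u_t$ is the error in the population regression of $u_{j,t}$ on the other errors, and its variance is $\tau_j^2$.

Let $\hat\mu$ be the sample mean of $y_t$, and $\hat\Sigma_f$ the sample covariance matrix of $f_t$ with divisor $T$. Least squares gives $\hat B$ and residuals $\hat u_t$. With $S=T^{-1}\sum_t\hat u_t\hat u_t'$, nodewise regression computes
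$$\hat g_j\in\arg\min_{g:\,e_j'g=1}\{g'Sg+2\lambda\|g\|_1\},\qquad \hat\tau_j^2=e_j'S\hat g_j .$$
Row $j$ of $\hat\Omega$ is $\hat g_j'/\hat\tau_j^2$, and $\hat\Omega_{sym}=(\hat\Omega+\hat\Omega')/2$. The Sherman–Morrison–Woodbury formula and its sample version are
$$\begin{aligned}
\Theta&=\Omega-p^{-1}\Omega BH^{-1}B'\Omega, & H&=p^{-1}(\Sigma_f^{-1}+B'\Omega B),\\
\hat\Theta&=\hat\Omega-p^{-1}\hat\Omega\hat B\hat H^{-1}\hat B'\hat\Omega, & \hat H&=p^{-1}(\hat\Sigma_f^{-1}+\hat B'\hat\Omega_{sym}\hat B).
\end{aligned}\tag{1}$$

Write $\rho=\sqrt{\ln p/T}$. The penalty has the usual size, $C_0\rho\le\lambda\lesssim\rho$, where $C_0$ is a sufficiently large constant.

### 2.1 Assumptions

We keep the numbering of CF and omit the conditions we do not use. The hypotheses of each of their theorems imply those of ours. Below, $r_0,\dots,r_3$ are positive constants.

**Assumption 1.** The sequence $(f_t,u_t)$ is strictly stationary, with strong mixing coefficients $\alpha(t)\le\exp(-ct^{r_0})$. Factors and errors are independent, $Eu_t=0$, $\mathrm{Eigmin}(\Sigma_u)\ge c$ and $\max_jEu_{j,t}^2\le C$.

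**Assumption 2.** For all $j,k$ and $s>0$,
$$P(|u_{j,t}|>s)\le e^{-(s/C)^{r_1}},\quad P(|\eta_{j,t}|>s)\le e^{-(s/C)^{r_2}},\quad P(|f_{k,t}|>s)\le e^{-(s/C)^{r_3}}.$$
Moreover, $1/\phi:=1/r_0+1.5/r_1+1.5/\min(r_1,r_2,r_3)>1$.

**Assumption 3.** $(\ln p)^{2/\phi-1}=o(T)$, $K^2=o(T)$ and $K=o(p)$.

**Assumption 4.** $\mathrm{Eigmin}(\Sigma_f)\ge c$, $\max_kEf_{k,t}^2\le C$ and $\max_j\tau_j^2\le C$.

**Assumption 5.** $\|B\|_\infty\le C$, and $\mathrm{Eigmin}(B'B/p)\ge c$ for large $T$.

**Assumption 6.** $\mathrm{Eigmax}(\Sigma_u)\le Cr_T$, where $r_T\ge1$.

Our rates are expressed through
$$\epsilon_T=\bar s\rho+\sqrt{\ln T/T},\qquad \delta_T=r_T^2K^3\epsilon_T .$$
Those of CF use
$$l_T=r_T^2K^{5/2}\max\Big\{K^2\bar s^{3/2}\rho^2,\ \bar s\rho,\ \sqrt{\bar sK\max(\ln p,\ln T)/T}\Big\}.$$
Comparing the definitions gives
$$\delta_T\le2K^{1/2}l_T. \tag{2}$$
Hence their condition $\bar sl_TK^4\to0$ implies the one we need, $K\delta_T\to0$. CF inherit their penalty from CMV. Its order is $\max(K^2\bar s^{1/2}\rho^2,\rho)$, which equals $\rho$ for large $T$ under either condition.

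For a $p\times p$ matrix $M$, define
$$\|M\|_*=p^{-1}\max\{v'Mw:\|v\|_\infty\le1,\ \|w\|_\infty\le1\}.$$
Directly from the definition,
$$\|M'\|_*=\|M\|_*\le\min(\|M\|_{l_2},\|M\|_{l_\infty}),\qquad p^{-1}\|Mv\|_1\le\|M\|_*\|v\|_\infty. \tag{3}$$
The data enter the theorems only through the following lemma, proved in Appendix B.

**Lemma 1.** *Suppose Assumptions 1–6 hold and $K\delta_T\to0$. On events whose probability tends to one,*
$$\|\hat\Theta-\Theta\|_*\lesssim\delta_T/K,\qquad \|\hat\mu-\mu\|_\infty\lesssim\delta_T .$$

## 3 TE Constraint

Given a benchmark $m$ and a risk tolerance $\kappa$, the optimal TE portfolio is $w^*=m+w_d^*$, where
$$w_d^*=\kappa\left[\frac{\Theta\mu}{1_p'\Theta\mu}-\frac{\Theta1_p}{1_p'\Theta1_p}\right].$$
Here and below, estimators such as $\hat w$ and $\hat w_d$ are obtained by replacing $(\Theta,\mu)$ with $(\hat\Theta',\hat\mu)$. Write $\sigma(w)=\sqrt{w'\Sigma_yw}$ and $SR(w)=w'\mu/\sigma(w)$.

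**Assumption 7.** (i) $K\delta_T\to0$. (ii) $1_p'\Theta1_p/p\ge c$, $|1_p'\Theta\mu|/p\ge c$ and $|\kappa|\le C$. (iii) $\sigma^2(w^*)\ge c$ and $|\mu'w^*|\ge c$.

**Theorem 1.** *Under Assumptions 1–7:*

*(i)* $\|\hat w-w^*\|_1=O_p(\delta_T)$.

*(ii)* $|\sigma^2(\hat w)/\sigma^2(w^*)-1|=O_p(K\delta_T)$.

*(iii)* $|SR(\hat w)^2/SR(w^*)^2-1|=O_p(K\delta_T)$.

**Remarks.** 1. CF state the rate $\bar sl_TK^{3/2}$ in (i), and $\bar sl_TK^4$ in (ii) and (iii). By (2), our rates are smaller by factors of order at least $\bar sK$ and $\bar sK^{5/2}$. The same comparison applies to Theorems 2 and 3.

2. The intercept matters. If $b_0=0$, then (A.2) below gives $|1_p'\Theta\mu|/p\lesssim\sqrt{K/p}\to0$. So, read literally, the hypotheses of CF's Theorems 1–3 cannot all hold for large $T$. This reflects a familiar fact: under exact factor pricing, no portfolio has a larger Sharpe Ratio than the best combination of factors (see Gibbons, Ross and Shanken, 1989). Our proof does not use this conflict. Every step remains valid with intercepts, and Section 5 gives an example with $p>T$ that meets all our assumptions.

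## 4 Joint TE and Weight Constraints

Let $1_R$ indicate a nonempty proper subset $R$ of the assets, and add the constraint $1_R'w_d=\omega$. Define
$$w_u=\frac{1_R'\Theta\mu}{1_p'\Theta\mu}-\frac{1_R'\Theta1_p}{1_p'\Theta1_p},\qquad w_k=\frac{1_R'\Theta1_R}{1_R'\Theta1_p},\qquad w_a=\frac{1_R'\Theta1_p}{1_p'\Theta1_p}.$$
With benchmark $m_R$, the optimal portfolio is $w_R^*=m_R+w_{cp}^*$, where
$$w_{cp}^*=w_d^*+\frac{\omega-\kappa w_u}{w_k-w_a}\left[\frac{\Theta1_R}{1_p'\Theta1_R}-\frac{\Theta1_p}{1_p'\Theta1_p}\right].$$
(Section 4 of CF prints $\mu$ in the formula for $\hat w_u$. Their proof uses $\hat\mu$, as we do.)

**Assumption 8.** (i) Assumption 7(i)–(ii) holds. (ii) $|1_R'\Theta1_p|/p\ge c$, $|w_k-w_a|\ge c$ and $|\omega|\le C$. (iii) $\sigma^2(w_R^*)\ge c$ and $|\mu'w_R^*|\ge c$.

**Theorem 2.** *Under Assumptions 1–6 and 8, conclusions (i)–(iii) of Theorem 1 hold with $(\hat w_R,w_R^*)$ in place of $(\hat w,w^*)$.*

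## 5 TE with Inequality Constraints

The constraint $1_R'w_d\le\omega$ is slack when $\kappa w_u<\omega$ and binds when $\kappa w_u>\omega$. The target and its estimator are
$$w_{est}^*=w^*1_{\{\kappa w_u<\omega\}}+w_R^*1_{\{\kappa w_u>\omega\}},\qquad \hat w_{est}=\hat w1_{\{\kappa\hat w_u<\omega\}}+\hat w_R1_{\{\kappa\hat w_u>\omega\}}.$$

**Theorem 3.** *Suppose Assumptions 1–8 hold and $|\omega-\kappa w_u|\ge c$. With probability tending to one, $\hat w_{est}=\hat w$ if $\kappa w_u<\omega$, and $\hat w_{est}=\hat w_R$ if $\kappa w_u>\omega$. Conclusions (i)–(iii) of Theorem 1 hold with $(\hat w_{est},w_{est}^*)$ in place of $(\hat w,w^*)$.*

**Remark.** The following example meets all the assumptions. Take $K=1$, $p=4T$, and i.i.d. standard normal vectors $(f_t,u_t)$. Let $B=(1,-1,1,-1,\dots)'$, $R=\{1,\dots,p/2\}$, $b_0=1_R$, $m=m_R=e_1$ and $\kappa=1$. Then
$$\Theta1_p=1_p,\qquad \Theta\mu=\Theta1_R=1_R,\qquad w_u=w_k-w_a=1/2.$$
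The portfolios $w^*$ and $w_R^*$ have unit factor exposure, so their variances are at least one. Their means are $3/2$ and $1+\omega$. The constraint binds for $\omega=1/4$ and is slack for $\omega=1$.

## 6 Conclusion and Discussion

Consistency under all three types of constraint comes from the $l_1$ consistency of three vectors. Appendix A uses nothing about the estimators beyond Lemma 1. The theorems therefore hold for any estimators, symmetric or not, that satisfy its two bounds.

# Appendix A

Throughout this appendix we work on the events of Lemma 1.

## A.1 Three Vectors

Define the $p\times3$ matrices
$$V=p^{-1}\Theta\,(1_p,1_R,\mu),\qquad \hat V=p^{-1}\hat\Theta'(1_p,1_R,\hat\mu).$$
For Theorem 1, take $R$ empty. Each $y_{j,t}$ is a sum of $K+2$ terms with bounded second moments, so
$$|\mu_j|+\sigma(e_j)\lesssim K\quad\text{uniformly in }j. \tag{A.1}$$

**Lemma A.1.** $\|V\|_{l_1}\lesssim1$ *and* $\|\hat V-V\|_{l_1}\lesssim\delta_T$.

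**Proof.** Since $\mathrm{Eigmin}(\Sigma_y)\ge c$, (3) gives $\|\Theta\|_*\lesssim1$. Hence $\Theta1_p/p$, $\Theta1_R/p$ and $\Theta b_0/p$ are bounded in $l_1$. The remaining part of $\Theta\mu$ is $v=\Theta B\,Ef_t$. It satisfies
$$c\big(\|v\|_2^2+\|B'v\|_2^2\big)\le v'\Sigma_yv=(B'v)'Ef_t\lesssim\sqrt K\,\|B'v\|_2 .$$
This gives first $\|B'v\|_2\lesssim\sqrt K$ and then $\|v\|_2\lesssim\sqrt K$. Thus
$$p^{-1}\|\Theta B\,Ef_t\|_1\lesssim\sqrt{K/p}, \tag{A.2}$$
which proves the first claim.

By (3), (A.1) and Lemma 1,
$$p^{-1}\|\hat\Theta'\hat\mu-\Theta\mu\|_1\le\|\hat\Theta-\Theta\|_*\|\hat\mu\|_\infty+\|\Theta\|_*\|\hat\mu-\mu\|_\infty\lesssim\delta_T .$$
The other two columns of $\hat V-V$ have $l_1$ norm at most $\|\hat\Theta-\Theta\|_*$. **Q.E.D.**

## A.2 Proof of Theorems 1 and 2

**(i).** Put $x=V'1_p$, $z=V'1_R$ and $q=(x,z,\kappa,\omega)\in\mathbb R^8$. Define $\hat q$ from $\hat V$ in the same way. Consider the $\mathbb R^3$-valued functions
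$$h_d(q)=\kappa\Big(\frac{e_3}{x_3}-\frac{e_1}{x_1}\Big),\qquad h_{cp}(q)=h_d(q)+\frac{\omega-z'h_d(q)}{z_2/z_1-z_1/x_1}\Big(\frac{e_2}{x_2}-\frac{e_1}{x_1}\Big).$$
The definitions in Sections 3 and 4 say exactly that
$$w_d^*=Vh_d(q),\quad \hat w_d=\hat Vh_d(\hat q),\quad w_{cp}^*=Vh_{cp}(q),\quad \hat w_{cp}=\hat Vh_{cp}(\hat q).$$
No symmetry of $\hat\Theta$ is needed here. Let $h=h_d$ for Theorem 1 and $h=h_{cp}$ for Theorem 2.

By Lemma A.1, $\|q\|_\infty\le C$ and $\|\hat q-q\|_\infty\lesssim\delta_T\to0$. (Set $\omega=0$ for Theorem 1.) Every denominator in $h(q)$ is at least $c$ in absolute value: Assumption 7(ii) covers $x_1$ and $x_3$, and Assumption 8(ii) covers $x_2=z_1$ and $z_2/z_1-z_1/x_1=w_k-w_a$.

So $q$ lies in a compact subset of the open set on which $h$ is smooth. Neither this subset nor $h$ depends on $p$ or $T$. On a fixed neighborhood of the subset, $h$ and its derivative are bounded. The mean value theorem then gives
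$$\|\hat Vh(\hat q)-Vh(q)\|_1\le\|\hat V-V\|_{l_1}\|h(\hat q)\|_1+\|V\|_{l_1}\|h(\hat q)-h(q)\|_1\lesssim\delta_T .$$
The benchmarks cancel, so this proves (i).

**(ii)–(iii).** Let $(\hat w,w)$ be the estimator and target in either theorem. Since $\sigma$ is a norm, (A.1) and (i) give
$$|\sigma(\hat w)-\sigma(w)|+|\mu'\hat w-\mu'w|\le\sum_j|\hat w_j-w_j|\,\big(\sigma(e_j)+|\mu_j|\big)\lesssim K\delta_T .$$
Both $\sigma(w)$ and $|\mu'w|$ are bounded away from zero. Hence $\sigma(\hat w)/\sigma(w)$ and $\mu'\hat w/\mu'w$ equal $1+O(K\delta_T)$. Because $K\delta_T\to0$, so do the square of the first ratio and the square of their quotient. **Q.E.D.**

## A.3 Proof of Theorem 3

By part (i) above,
$$|\kappa\hat w_u-\kappa w_u|=|1_R'(\hat w_d-w_d^*)|\le\|\hat w_d-w_d^*\|_1\lesssim\delta_T\to0.$$
So $\omega-\kappa\hat w_u$ and $\omega-\kappa w_u$ have the same sign for large $T$. The pair $(\hat w_{est},w_{est}^*)$ is then $(\hat w,w^*)$ or $(\hat w_R,w_R^*)$, and Section A.2 applies. **Q.E.D.**

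# Appendix B

This appendix proves Lemma 1. We quote the following form of Theorem 1 of Merlevède, Peligrad and Rio (2011). Their Remark 1 covers strong mixing, and their Remark 3 bounds the variance factor.

**Bernstein inequality.** *Let $\xi_t$ be centered and strictly stationary, with $\alpha(t)\le\exp(-ct^{r_0})$ and $P(|\xi_t|>s)\le\exp(1-(s/C)^r)$ for all $s>0$. Suppose $1/\gamma:=1/r_0+1/r>1$. There is a constant $C_1$, depending only on $c,C,r_0,r$, such that for $T\ge4$ and $s\ge2$,*
$$P\Big(\Big|\sum_{t=1}^T\xi_t\Big|\ge s\Big)\le Te^{-s^\gamma/C_1}+2e^{-s^2/(C_1T)}.$$

## B.1 Sample Moments and Least Squares

If $\xi$ and $\zeta$ have tail exponents $a$ and $b$, then $\xi\zeta$ has tail exponent $ab/(a+b)$, because
$$P(|\xi\zeta|>s)\le P(|\xi|>s^{b/(a+b)})+P(|\zeta|>s^{a/(a+b)}).$$
Centering, or lowering the exponent, changes only the constant. The inequality therefore applies with $\gamma=\phi$ to the centered versions of the $O(p^2)$ series $u_i$, $\eta_j$, $u_iu_j$, $u_i\eta_j$ and $u_if_k$.

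Take $s=L\sqrt{T\ln p}$ with $L$ a large constant. Assumption 3 gives $p\to\infty$ and $s^\phi/\ln(pT)\to\infty$. By a union bound, with probability tending to one, all these sample means lie within $L\rho$ of their expectations.

For the $O(T)$ series $f_k$ and $f_kf_l$, take $r=\min(r_3/2,1)$ and $s=L\sqrt{T\ln T}$. Their deviations are likewise at most $L\sqrt{\ln T/T}$. We work on the intersection of these two events, and the rest of the proof is deterministic. It follows at once that
$$\|\hat\mu-\mu\|_\infty\lesssim K\epsilon_T\le\delta_T,\qquad \|\hat\Sigma_f-\Sigma_f\|_{l_2}\lesssim K\epsilon_T\to0. \tag{B.1}$$
The first bound is the second claim of Lemma 1.

Let $S_{uu},S_{uf},S_{ff}$ be the sample second moment matrices of $(u_t,f_t)$, centered if the regression includes a constant. Centering subtracts a product of two sample means. In either case,
$$\|S_{uu}-\Sigma_u\|_\infty+\max_j\|(S_{uu}-\Sigma_u)g_j\|_\infty+\|S_{uf}\|_\infty\lesssim\rho .$$
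Also $\mathrm{Eigmin}(S_{ff})\ge\mathrm{Eigmin}(\hat\Sigma_f)\ge c/2$. The least squares identities are
$$\hat B-B=S_{uf}S_{ff}^{-1},\qquad S=S_{uu}-S_{uf}S_{ff}^{-1}S_{uf}' .$$
Let $\|A\|_{row}$ be the largest Euclidean norm of a row of $A$. Since $\|S_{uf}\|_{row}\lesssim\sqrt K\rho$,
$$\|\hat B-B\|_{row}\lesssim\sqrt K\rho,\qquad \|S-S_{uu}\|_\infty\lesssim K\rho^2. \tag{B.2}$$

Finally, $\|g_j\|_2\le\tau_j^2\|\Omega\|_{l_2}\lesssim1$, so $\|g_j\|_1\lesssim\sqrt{\bar s}$. As $K\sqrt{\bar s}\rho\to0$, we obtain, for $C_0$ large enough,
$$\|S-\Sigma_u\|_\infty\lesssim\rho,\qquad \max_j\|(S-\Sigma_u)g_j\|_\infty\le C_0\rho/2\le\lambda/2. \tag{B.3}$$

## B.2 Residual Nodewise Regression

Fix $j$. All bounds below are uniform in $j$. Let $d=\hat g_j-g_j$, and let $J$ be the support of $g_j$. Since $d_j=0$ and $\Sigma_ug_j=\tau_j^2e_j$, we have $d'\Sigma_ug_j=0$. So (B.3) gives $2|d'Sg_j|\le\lambda\|d\|_1$. Comparing the objective at $\hat g_j$ and at $g_j$ yields
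$$d'Sd\le\lambda\|d\|_1+2\lambda(\|d_J\|_1-\|d_{J^c}\|_1),$$
and therefore
$$d'Sd+\lambda\|d\|_1\le4\lambda\|d_J\|_1\le4\lambda\sqrt{\bar s}\,\|d\|_2. \tag{B.4}$$
In particular, $\|d\|_1^2\le16\bar s\|d\|_2^2$. By (B.3) and $\bar s\rho\to0$,
$$d'Sd\ge c\|d\|_2^2-C\rho\|d\|_1^2\ge(c/2)\|d\|_2^2 .$$
Substituting in (B.4) gives $\|d\|_2\lesssim\sqrt{\bar s}\rho$, and then $\|d\|_1\lesssim\bar s\rho$ and $d'Sd\lesssim\bar s\rho^2$.

By the Cauchy–Schwarz inequality,
$$|\hat\tau_j^2-\tau_j^2|\le|e_j'(S-\Sigma_u)g_j|+\sqrt{S_{jj}\,d'Sd}\lesssim\sqrt{\bar s}\rho .$$
Since $\tau_j^2\ge\mathrm{Eigmin}(\Sigma_u)\ge c$,
$$\|\hat\Omega-\Omega\|_{l_\infty}\le\max_j\Big\{\hat\tau_j^{-2}\|\hat g_j-g_j\|_1+|\hat\tau_j^{-2}-\tau_j^{-2}|\,\|g_j\|_1\Big\}\lesssim\bar s\rho. \tag{B.5}$$

## B.3 Precision Matrix of Returns

For a $p\times K$ matrix $A$, we have $\|Av\|_\infty\le\|A\|_{row}\|v\|_2$ and $\|A'w\|_2\le\|A\|_{row}\|w\|_1$. Together with (3), these give
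$$\|p^{-1}A_1'MA_2\|_{l_2}\le\|A_1\|_{row}\|M\|_*\|A_2\|_{row}, \tag{B.6}$$
$$\|p^{-1}M_1A_1NA_2'M_2\|_*\le\|M_1\|_*\|A_1\|_{row}\|N\|_{l_2}\|A_2\|_{row}\|M_2\|_* . \tag{B.7}$$
For (B.7), write $p^{-2}v'M_1A_1NA_2'M_2w$ as $(p^{-1}A_1'M_1'v)'N(p^{-1}A_2'M_2w)$.

By (3), (B.2), (B.5) and Assumptions 1 and 5,
$$\|\Omega\|_*\lesssim1,\qquad \|\hat\Omega_{sym}-\Omega\|_*\le\|\hat\Omega-\Omega\|_*\lesssim\epsilon_T,$$
$$\|B\|_{row}\lesssim\sqrt K,\qquad \|\hat B-B\|_{row}\lesssim\sqrt K\epsilon_T .$$
By (B.1), $\|\hat\Sigma_f^{-1}-\Sigma_f^{-1}\|_{l_2}\lesssim K\epsilon_T$. Replacing the three factors of $B'\Omega B$ one at a time and using (B.6), we get $\|\hat H-H\|_{l_2}\lesssim K\epsilon_T$.

Assumptions 5 and 6 give $\|H^{-1}\|_{l_2}\lesssim r_T$. Since $r_TK\epsilon_T\to0$, the matrix $\hat H$ is invertible and $\|\hat H^{-1}\|_{l_2}\lesssim r_T$. Hence
$$\|\hat H^{-1}-H^{-1}\|_{l_2}=\|\hat H^{-1}(H-\hat H)H^{-1}\|_{l_2}\lesssim r_T^2K\epsilon_T .$$

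The five factors of $\Omega BH^{-1}B'\Omega$ in (1), and their estimates, thus have norms of order at most $1,\sqrt K,r_T,\sqrt K,1$. Each estimation error is of order at most $r_TK\epsilon_T$ times the corresponding bound. Replacing the factors one at a time and using (B.7),
$$\|\hat\Theta-\Theta\|_*\lesssim\epsilon_T+(r_TK)(r_TK\epsilon_T)\lesssim\delta_T/K .$$
This proves Lemma 1. **Q.E.D.**
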